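\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pac}{\mathcal{P}_c^{ac}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title{\bf Obstructions to the exact controllability of the transport equation with a localized vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd transported by a drift can be steered approximately, in the Wasserstein distances $W_p$ with $p<\infty$, by a Lipschitz control supported in a connected open set $\omega$ that the relevant trajectories cross. We ask whether this theorem of Duprez, Morancey and Rossi extends to $p=\infty$, or to exact controllability between translates of one measure.

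In every dimension $d\geq3$ it does not. We construct a smooth drift, all of whose trajectories leave the unit ball in both time directions, such that no Lipschitz control acting outside the ball can evacuate it, however much time is allowed. The obstruction persists under uniformly small perturbations of the drift.

In the plane, if $\omega$ has compact complement and every half-trajectory meets it, we prove exact controllability between all measures that a non-localized control can connect. The time needed is not governed by the hitting times of $\omega$. For unit-speed $L$-Lipschitz drifts and $\omega$ the exterior of the unit disc, its worst-case order is exactly $L$, and this order is attained on an example where the $W_p$ control time is at most $7$.
\end{abstract}

\section{INTRODUCTION}

In many situations a crowd can be influenced only in a fixed part of space. Duprez, Morancey and Rossi \cite{DMR17} modelled this by the system
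\begin{equation}\label{eq:transport}
\left\{\begin{array}{ll}
\partial_t\mu+\nabla\cdot\big((v+\mathds{1}_\omega u)\mu\big)=0&\mbox{in }\R^d\times\R^+,\\
\mu(0)=\mu^0&\mbox{in }\R^d.
\end{array}\right.
\end{equation}
The drift $v:\R^d\to\R^d$ is bounded and Lipschitz. Throughout, the control set $\omega$ is \textbf{nonempty, open and connected}, and we write $E:=\R^d\setminus\omega$. We call a vector field on $\R^d\times\R$ \emph{admissible} if it is bounded, measurable in time, and Lipschitz in space uniformly in time. Its flow is denoted by $\Phi_t^w$. Controls $\mathds{1}_\omega u$ are always admissible. The basic hypothesis of \cite{DMR17} is the following.

\begin{cond}[Geometrical condition]\label{cond1}
The trajectory of $v$ issued from any point of $\supp(\mu^0)$ meets $\omega$ at a positive time, and the one issued from any point of $\supp(\mu^1)$ meets $\omega$ at a negative time.
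\end{cond}

Let $\mu^0,\mu^1$ be compactly supported, absolutely continuous probability measures satisfying Condition \ref{cond1}. It is shown in \cite{DMR17,DMR19} that, for some $T$, the distance $W_p(\mu(T),\mu^1)$ can be made arbitrarily small when $p<\infty$. We then say that System \eqref{eq:transport} is \emph{approximately controllable in $W_p$} at time $T$. An upper bound on the minimal time is given in \cite{DMR17}, and a formula, under additional assumptions, in \cite{DMR20}. The formula involves only the distributions of the hitting times of $\omega$. The article \cite{DMR20} also shows that finite crowds can be steered exactly, in a time bounded in terms of the hitting times, whatever the number of agents. Localized stabilization of nonlocal equations is studied in \cite{PR24}.

For densities, the reason given in \cite{DMR17,DMR19,DMR20} for the failure of exact controllability is that flows are homeomorphisms, whereas two measures need not be homeomorphic. This obstruction is already present for $\omega=\R^d$. It leaves open whether \textbf{localization} creates obstructions of its own. Can one reach a translate of $\mu^0$ exactly? Can one take $p=\infty$, so that no part of the crowd is left behind? The second question is the natural one in an egress problem.

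Under Condition \ref{cond1} alone there is an easy counterexample: a spherical shell of agents surrounding an equilibrium in $E$ surrounds it forever. To exclude such examples, we also consider a much stronger hypothesis, under which Condition \ref{cond1} holds for all pairs of measures.

\begin{cond}[Global geometrical condition]\label{cond2}
The set $E$ is compact, and the trajectory of $v$ issued from any point of $\R^d$ meets $\omega$ both at a positive and at a negative time.
\end{cond}

Our main result is that even this does not suffice in dimension at least three.

\begin{theorem}\label{th1}
Let $d\geq3$ and let $B$ be a closed ball disjoint from $\omega$. There exist a smooth, bounded and Lipschitz drift $v$ and a number $\eta>0$ with the following properties.
\begin{enumerate}
\item[(a)] The trajectory of $v$ issued from any point of $B$ meets $\omega$ both at a positive and at a negative time. If $E$ is compact, then Condition \ref{cond2} holds.
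\item[(b)] For every admissible $w$ with $|w-v|\leq\eta$ on $B\times\R$, and every $T\geq0$,
$$\Phi^w_T(\inte B)\cap\inte B\neq\emptyset.$$
\end{enumerate}
In particular, if $\supp(\mu^0)=B$ and $\mu^1$ is compactly supported in $\omega$, then Condition \ref{cond1} holds, but for every control and every $T\geq0$
\begin{equation}\label{eq:fail}
\mu(T)(B)>0\quad\mbox{and}\quad W_\infty(\mu(T),\mu^1)\geq\dist(B,\supp(\mu^1))>0.
\end{equation}
\end{theorem}

For instance, $\omega$ may be the whole exterior of $B$, with $\mu^0$ uniform on $B$ and $\mu^1$ a distant translate of $\mu^0$. One may also take for $\omega$ another ball.

\begin{rmq}
Proposition 3 of \cite{DMR17} asserts that the whole support of $\mu^0$ can be brought into $\omega$. Theorem \ref{th1} shows that this fails in general. The later version \cite[Prop.~3.2]{DMR19} discards an arbitrarily small mass, and the approximate controllability results for $p<\infty$ are not affected. Theorem \ref{th1} shows that this loss of mass cannot be avoided.
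\end{rmq}

\begin{rmq}
Item (b) allows an additional control of size $\eta$ inside $B$. It also covers nonlocal drifts $v[\mu]$ that are uniformly bounded, uniformly Lipschitz and $\eta$-close to $v$ on $B$: apply it to $w=v[\mu(t)]+\mathds{1}_\omega u$.
\end{rmq}

The restriction on the dimension is sharp. In the plane, under Condition \ref{cond2}, a localized control achieves everything that a non-localized one does.

\begin{theorem}\label{th2}
Let $d=2$ and assume Condition \ref{cond2}. There exists $T_*>0$, depending only on $v$ and $\omega$, such that the following holds for every $T\geq T_*$.
\begin{enumerate}
\item[(a)] For every admissible field $V$ and every compact set $K\subset\R^2$, there is a control such that $\Phi_T^{v+\mathds{1}_\omega u}=\Phi^V_1$ on $K$. Hence every compactly supported $\mu^0$ can be steered exactly to $\Phi_1^V\#\mu^0$ at time $T$.
\item[(b)] If $\mu^0,\mu^1$ are compactly supported, absolutely continuous probability measures and $\supp(\mu^1)$ is connected, then System \eqref{eq:transport} is approximately controllable in $W_\infty$ from $\mu^0$ to $\mu^1$ at time $T$.
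\end{enumerate}
If moreover $E$ is the closed unit disc, $|v|\geq1$ on $E$ and $v$ is $L$-Lipschitz on $E$, one can take $T_*\leq C(1+L)$, where $C$ is an absolute constant.
\end{theorem}

Our last result shows that this linear bound is optimal. It also shows that no bound in terms of hitting times, such as those of \cite{DMR17,DMR20}, holds for exact or $W_\infty$ control, even when such control is possible.

\begin{theorem}\label{th3}
Let $D\subset\R^2$ be the closed unit disc and let $\{1<|x|<6\}\subset\omega\subset\R^2\setminus D$. Let $\mu^0$ be the uniform probability measure on $D$ and $\mu^1$ its translate by $(4,0)$. For $L\geq1$, consider the unit-speed $L$-Lipschitz drift
\begin{equation}\label{eq:vL}
v(x)=(\cos Lx_1,\ \sin Lx_1).
\end{equation}
\begin{enumerate}
\item[(a)] No trajectory of $v$ stays in $D$ during a time interval of length $6$, so Condition \ref{cond2} holds if $\omega=\R^2\setminus D$. For all $p<\infty$, System \eqref{eq:transport} is approximately controllable in $W_p$ from $\mu^0$ to $\mu^1$ at time $7$.
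\item[(b)] If $T<L/26-1$, then $W_\infty(\mu(T),\mu^1)\geq2$ for every control.
\end{enumerate}
\end{theorem}

Several of our ideas have antecedents in topology. The connectedness argument behind Theorem \ref{th1} is a time-dependent relative of Wa\.zewski's principle and of the theory of isolating blocks \cite{W47,CE71}. Cutting a flow on a closed manifold along a transversal set is the idea of Ishii's flow-spines in dimension three \cite{I86,BP97}. The property that we need, Definition \ref{def:trap}, is a topological variant of the boundary concavity studied by Katz \cite{K14}. Katz observes that the two-dimensional disc carries no nonvanishing boundary concave field, and conjectures that no ball carries a traversing one. Our property is not a condition on the boundary of the ball, and we make no claim about that conjecture. The proof of Theorem \ref{th3} finds a long curve in a sweepout, in the spirit of \cite{FK93}. In control theory, see \cite{Kv22} for topological obstructions to autonomous stabilization, and \cite{AC09,BP26} for the control of diffeomorphisms with other classes of controls.

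Section \ref{sec:prelim} collects preliminary facts. Theorems \ref{th1} and \ref{th2} are proved in Sections \ref{sec:th1} and \ref{sec:th2}. Section \ref{sec:ex} treats the example of Theorem \ref{th3}.

\section{The continuity equation and the distance $W_\infty$}\label{sec:prelim}

For an admissible field $w$, each $\Phi^w_t$ is a homeomorphism of $\R^d$. The continuity equation with velocity $w$ has the unique solution $\mu(t)=\Phi_t^w\#\mu^0$, and it preserves the class $\Pac(\R^d)$ of compactly supported, absolutely continuous probability measures; see \cite{V03} and \cite[Th.~2.1]{DMR19}. In particular $\supp(\mu(t))=\Phi^w_t(\supp(\mu^0))$.

\begin{definition}
A \emph{controlled field} is an admissible field that coincides with $v$ on $E\times\R$.
\end{definition}

The controlled fields are exactly the fields $v+\mathds{1}_\omega u$, where controls are extended by zero to negative times. They are stable under finite concatenation in time. We write $B_r(x)$ for the open ball of center $x$ and radius $r$.

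\begin{definition}
For compactly supported probability measures $\mu,\nu$ and $p\in[1,\infty]$, the distance $W_p(\mu,\nu)$ is the infimum of $\|x-y\|_{L^p(\pi)}$ over all couplings $\pi$ of $\mu$ and $\nu$.
\end{definition}

For $p<\infty$ and measures supported in a fixed compact set, $W_p$ metrizes weak convergence \cite[Chap.~7]{V03}. In contrast,
\begin{equation}\label{eq:supp}
W_\infty(\mu,\nu)\geq\dist(x,\supp(\nu))\quad\mbox{for all }x\in\supp(\mu).
\end{equation}

We use the following known result. It is the case of zero drift in \cite[Th.~1.1]{DMR19}, after a rescaling of time.

\begin{prop}[see \cite{DMR19}]\label{prop:known}
Let $O\subset\R^d$ be open and connected, and let $\nu^0,\nu^1\in\Pac(\R^d)$ be supported in $O$. For every $\varepsilon>0$ there is an admissible field $V$, vanishing outside $O$, such that $W_1(\Phi^V_1\#\nu^0,\nu^1)\leq\varepsilon$.
\end{prop}

The flow of such a field preserves $O$. When the control is not localized, this is enough to pass from $W_1$ to $W_\infty$.

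\begin{prop}\label{prop:Winf}
Let $\mu^0,\mu^1\in\Pac(\R^d)$ with $\supp(\mu^1)$ connected. For every $\varepsilon>0$ there is an admissible field $V$ such that $W_\infty(\Phi_1^V\#\mu^0,\mu^1)\leq6\varepsilon$.
\end{prop}

\begin{proof}
Let $O$ be the open $\varepsilon$-neighborhood of $\supp(\mu^1)$, which is connected. A linear contraction towards a point of $O$, cut off far away, brings $\supp(\mu^0)$ into $O$. Proposition \ref{prop:known} then yields measures $\nu_n=\Phi_1^{V_n}\#\mu^0$, supported in $O$, that converge weakly to $\mu^1$.

Choose $x_1,\dots,x_N\in\supp(\mu^1)$ such that the balls $B_\varepsilon(x_i)$ cover $\supp(\mu^1)$. On $\overline O$ define
$$\chi_i(x):=\frac{(2\varepsilon-|x-x_i|)_+}{\sum_j(2\varepsilon-|x-x_j|)_+},\qquad a_i:=\int\chi_i\,d\mu^1>0,\qquad a_i^n:=\int\chi_i\,d\nu_n.$$
Then $a_i^n\to a_i$, and both $W_\infty(\nu_n,\sum a_i^n\delta_{x_i})$ and $W_\infty(\mu^1,\sum a_i\delta_{x_i})$ are at most $2\varepsilon$.

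Join $i$ and $j$ when $|x_i-x_j|<2\varepsilon$. This graph is connected because $\supp(\mu^1)$ is. On a spanning tree there are unique net transfers along the edges that turn $(a_i^n)$ into $(a_i)$, and they tend to $0$. For large $n$, each vertex $i$ can therefore take all its outgoing transfers from its own mass $a_i^n$. Thus $W_\infty(\sum a_i^n\delta_{x_i},\sum a_i\delta_{x_i})\leq2\varepsilon$, and the triangle inequality concludes.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec:th1}

We first give a criterion that prevents the evacuation of a ball (Proposition \ref{prop:trap}). We then study an explicit flow on the sphere (Lemmas \ref{lem:F} and \ref{lem:Q}). The drift is obtained from it by a change of coordinates.

\begin{definition}\label{def:trap}
Let $B$ be a closed ball. A nonempty compact set $Q\subset\inte B$ is a \emph{core} for $v$ in $B$ if every $q\in Q$ is joined to a point of $\inte Q$ by an arc of trajectory of $v$, forward or backward, contained in $\inte B$.
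\end{definition}

A core need not contain any half-trajectory. We only ask that no trajectory crossing $B$ merely grazes it.

\begin{prop}\label{prop:trap}
Let $d\geq2$. If $v$ has a core in $B$, then item (b) of Theorem \ref{th1} holds for some $\eta>0$.
\end{prop}

\begin{proof}
{\bf Step 1: stability of the core.} By continuity of the flow and compactness of $Q$, there are $\rho,\theta>0$ with the following property. For each $q\in Q$ there is $s\in[-\theta,\theta]$ such that the arc from $q$ to $\Phi_s^v(q)$ stays at distance at least $2\rho$ from $\R^d\setminus B$, and $B_\rho(\Phi_s^v(q))\subset Q$. Define the smaller closed ball
$$B':=\{x:\dist(x,\R^d\setminus B)\geq\rho\}\supset Q,$$
and choose $\eta>0$ with $\eta\theta e^{\theta\operatorname{Lip}(v)}<\rho$.

Let $w$ be admissible with $|w-v|\leq\eta$ on $B\times\R$. Consider a trajectory of $w$ that is at $q\in Q$ at time $t$. By Gronwall's lemma, between the times $t$ and $t+s$ it stays at distance less than $\rho$ from the corresponding trajectory of $v$ as long as it is in $B$. Hence it cannot leave $B'$, and we obtain:
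\begin{itemize}
\item[($*$)] a trajectory of $w$ that is in $Q$ at a time $t$ is in $\inte Q$ at some time $t'$, and stays in $B'$ between $t$ and $t'$.
\end{itemize}

{\bf Step 2: connectedness.} Write $\Phi_t=\Phi_t^w$ and suppose that $B'$ and $B'':=\Phi_T^{-1}(B')$ are disjoint. The complements of $B'$ and $B''$ are connected open sets whose union is $\R^d$. Since $H_1(\R^d)=0$, the Mayer--Vietoris sequence shows that their intersection
$$\Omega:=\R^d\setminus(B'\cup B'')$$
is connected. Consider the compact set of initial points that visit $Q$,
$$S:=\{\Phi_t^{-1}(q):q\in Q,\ 0\leq t\leq T\}.$$

We claim that $S\cap\Omega$ is open. Let $x\in\Omega$ with $\Phi_t(x)\in Q$ for some $t\in[0,T]$, and let $t'$ be given by ($*$). The trajectory of $x$ is outside $B'$ at the times $0$ and $T$, and inside $B'$ between $t$ and $t'$. Thus $t'\in(0,T)$, and $\Phi_{t'}^{-1}(\inte Q)$ is a neighborhood of $x$ contained in $S$.

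The set $S\cap\Omega$ is therefore open and closed in $\Omega$. It is bounded and $\Omega$ is not, so it is empty, that is, $S\subset B'\cup B''$. But for $q\in Q$, the path $t\mapsto\Phi_t^{-1}(q)$ joins $B'$ to $B''$ inside $S$. This is impossible for disjoint compact sets. Hence $\Phi_T(B')\cap B'\neq\emptyset$, and $B'\subset\inte B$.
\end{proof}

It remains to reconcile the existence of a core with the geometrical condition. Write $d+1=2m+\ell$ with $\ell\in\{0,1\}$. The assumption $d\geq3$ means that $m\geq2$. Let $\Sp^d$ be the unit sphere of $\C^m\times\R^\ell$, with coordinates $(z,y)$, where $y=0$ if $\ell=0$. Fix nonzero numbers $\lambda_1<\dots<\lambda_m$ in $[-1,1]$ with $\lambda_1<0<\lambda_m$. We define a smooth flow on $\Sp^d$ by
$$\Psi_t(x):=\frac{A_tx}{|A_tx|},\qquad A_t(z,y):=\big(e^{(\lambda_1+i)t}z_1,\dots,e^{(\lambda_m+i)t}z_m,\ y\big).$$

Let $e_1,\dots,e_m$ be the canonical basis of $\C^m$. Let $F\subset\Sp^d$ be the finite set formed by the $e_j$ and, if $\ell=1$, by the two poles $(0,\pm1)$. Set $P:=(e_1+\dots+e_m)/\sqrt m$. Let $\Sigma$ be the union of the shortest closed great-circle arcs from $P$ to the points of $F$, and let $U:=\Sp^d\setminus\Sigma$. We note two properties:
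\begin{itemize}
\item[($\Sigma$1)] at a point of $\Sigma$, all the $z_j$ are real and nonnegative;
\item[($\Sigma$2)] at a point of $\Sigma$ with $y\neq0$, one has $z_1=\dots=z_m$.
\end{itemize}

\begin{lemma}\label{lem:F}
Every trajectory of $\Psi$ accumulates at a point of $F$ as $t\to+\infty$, and also as $t\to-\infty$.
\end{lemma}

\begin{proof}
Give the exponent $\lambda_j$ to the coordinate $z_j$ and the exponent $0$ to $y$. These exponents are distinct. Among the nonzero coordinates of $x$, select the one with the largest exponent. If it is $y$, then $\Psi_t(x)$ tends to a pole as $t\to+\infty$. If it is $z_j$, then $\Psi_t(x)\to e_j$ along the times $t=2\pi n-\arg z_j$, $n\to+\infty$. For $t\to-\infty$, select the smallest exponent.
\end{proof}

Define $g(z,y):=\max_j(-\operatorname{Re}z_j)$, so that $g\leq0$ on $\Sigma$. The next lemma says that, once the trajectories are cut by $\Sigma$, every piece still reaches a fixed compact subset of $U$.

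\begin{lemma}\label{lem:Q}
There is $c>0$ such that every $x\in U$ is joined to a point of $\{g\geq2c\}$ by an arc of trajectory of $\Psi$ contained in $U$.
\end{lemma}

\begin{proof}
Let $x=(z,y)\in U$. Then $z\neq0$, since the poles belong to $\Sigma$. Let $I$ be the largest open interval containing $0$ on which $\Psi_t(x)\in U$. We first find $t_0$ such that
\begin{equation}\label{eq:t0}
(t_0,t_0+2\pi)\subset I,\quad\mbox{and}\quad x'=(z',y'):=\Psi_{t_0}(x)\mbox{ satisfies }|z'|\geq|y'|.
\end{equation}

Suppose that $y=0$. By ($\Sigma$1), any two times at which the trajectory is in $\Sigma$ differ by a multiple of $2\pi$. So $I$ has length at least $2\pi$, which gives \eqref{eq:t0}.

Suppose that $y\neq0$. If the trajectory never meets $\Sigma$, then $I=\R$. Since $z\neq0$ and all the $\lambda_j$ are nonzero, the ratio $|z|/|y|$ along the trajectory tends to infinity in at least one time direction, which gives \eqref{eq:t0}. If the trajectory is in $\Sigma$ at a time $t$, then ($\Sigma$2) gives
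$$e^{\lambda_1t}|z_1|=e^{\lambda_mt}|z_m|\neq0.$$
This determines $t$, so $I$ is a half-line. As $\lambda_1<0<\lambda_m$, the ratio $|z|/|y|$ now tends to infinity in both time directions, and \eqref{eq:t0} follows again.

By \eqref{eq:t0}, some $j$ satisfies $|z_j'|\geq1/\sqrt{2m}$. Choose $r\in[0,2\pi]$ such that $e^{ir}z_j'$ is real and negative. Since $|A_rx'|\leq e^{2\pi}$ and $e^{\lambda_jr}\geq e^{-2\pi}$, we get
$$g(\Psi_{t_0+r}(x))\geq\frac{e^{-4\pi}}{\sqrt{2m}}=:2c.$$
The time $t_0+r$ lies in $\overline I$. It is not an endpoint of $I$, because $g\leq0$ on $\Sigma$.
\end{proof}

The last point is that every compact subset of $U$ lies in a smooth ball contained in $U$.

\begin{proof}[Proof of Theorem \ref{th1}]
{\bf Step 1: the core.} The set $Q:=\{g\geq c\}$ is a nonempty compact subset of $U$. By Lemma \ref{lem:Q}, each $q\in Q$ has a compact neighborhood that the flow carries into $\{g>c\}\subset\inte Q$ without leaving $U$. Finitely many of these neighborhoods cover $Q$. Hence there is a compact set $N$, with $Q\subset N\subset U$, such that each point of $Q$ is joined to $\inte Q$ by an arc of trajectory contained in $N$.

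{\bf Step 2: the ball.} Identify $\Sp^d\setminus\{P\}$ with $\R^d$ by stereographic projection from $P$. The arcs of $\Sigma$ become the half-lines $\{rf:r\geq1\}$, where $f\in F$ and $f\neq0$. So $U$ is open and star-shaped with respect to $0$.

For a unit vector $\xi$, consider the numbers $r>0$ such that the segment $[0,r\xi]$ lies in $U$ and the half-line $\{r'\xi:r'\geq r\}$ misses $N$. They form a nonempty interval, and each of them remains suitable for directions close to $\xi$. A partition of unity therefore gives a smooth choice $\xi\mapsto r(\xi)$. The set
$$B_0:=\{r\xi:|\xi|=1,\ 0\leq r\leq r(\xi)\}$$
satisfies $N\subset\inte B_0$ and $B_0\subset U$. A radial diffeomorphism followed by an affine map gives a diffeomorphism $h$ of $\R^d$ with $h(B_0)=B$.

Choose $\delta\in(0,\pi)$ such that $\Psi_t(P)\notin B_0$ for $|t|\leq\delta$. The finite set $F':=F\cup\{\Psi_\delta(P),\Psi_{-\delta}(P)\}$ is contained in $\R^d\setminus B_0$. The open set $\R^d\setminus B$ is connected and contains $\omega$, so its compactly supported diffeomorphisms can move any finite subset into $\omega$. After composing $h$ with one of them, we may assume that $h(F')\subset\omega$.

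{\bf Step 3: the drift.} Let $Y$ be the image under $h$ of the generator of $\Psi$. It is a smooth field on $\R^d$. Take a smooth, locally finite partition of unity $(\chi_n)$ with compact supports, and numbers $\varepsilon_n>0$ with $\varepsilon_n\|\chi_nY\|_{C^1}\leq2^{-n}$. Then
$$v:=\Big(\sum_n\varepsilon_n\chi_n\Big)Y$$
is smooth, bounded and Lipschitz, and it has the same oriented orbits as $Y$. By Steps 1 and 2, $h(Q)$ is a core for $v$ in $B$. Proposition \ref{prop:trap} gives item (b).

To prove item (a), let $x=h(x')\in\R^d$. If the forward $\Psi$-trajectory of $x'$ avoids $P$, then by Lemma \ref{lem:F} the forward trajectory of $x$ accumulates at a point of $h(F)\subset\omega$, so it meets $\omega$. Otherwise, the forward trajectory of $x$ tends to infinity, so it meets $\omega$ whenever $E$ is compact. In this second case, if $x\in B$, then $x'$ needs a time greater than $\delta$ to reach $P$. The trajectory of $x$ then passes through $h(\Psi_{-\delta}(P))\in\omega$, whether or not $E$ is compact. Negative times are treated in the same way.

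Finally, let $\supp(\mu^0)=B$ and let $w$ be a controlled field. By item (b), the open set $\inte B\cap(\Phi_T^w)^{-1}(\inte B)$ is nonempty, so it has positive $\mu^0$-measure. Together with \eqref{eq:supp}, this gives \eqref{eq:fail}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec:th2}

We gather the crowd in a disc contained in $\omega$, deform it there, and release it. Gathering relies on an autonomous controlled field with a globally attracting point.

We identify $\R^2$ with $\C$ and assume Condition \ref{cond2}. We may suppose $E\neq\emptyset$, since otherwise every admissible field is a controlled field. Fix $R\geq1$ with $E\subset\overline{B_R(0)}$, taking $R=1$ when $E$ is the unit disc. Set $o:=5R$ and $\Delta:=B_R(o)\subset\omega$.

\begin{prop}\label{prop:sink}
There exist an autonomous controlled field $w$ and $\Lambda<\infty$ such that:
\begin{enumerate}
\item[(i)] $\Delta$ is forward invariant, and for each compact set $K$ there is $t_K>0$ with $\Phi_{t_K}^w(K)\subset\Delta$;
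\item[(ii)] each trajectory of $w$ spends a total time at most $\Lambda$ in $E$.
\end{enumerate}
If $E$ is the closed unit disc, $|v|\geq1$ on $E$ and $v$ is $L$-Lipschitz on $E$, one can take $\Lambda=288(2L+6)$.
\end{prop}

\begin{proof}
{\bf Step 1: construction.} By Condition \ref{cond2}, the Lipschitz function $f(x):=v(x)/(o-x)$ does not vanish on $E$. On a compact subset of $\C$ with connected complement, every nonvanishing continuous function has a continuous logarithm (a classical theorem of Borsuk, see \cite[Chap.~IV]{B79}). So $f=e^\psi$ on $E$. For close points $x,x'\in E$, the difference $\psi(x)-\psi(x')$ is the principal logarithm of $f(x)/f(x')$. Hence $\psi$ is Lipschitz. Extend it to a Lipschitz function on $\C$ vanishing outside $B_{2R}(0)$, and set
$$w(x):=e^{\psi(x)}(o-x)\min\{1,\ 8R/|o-x|\}.$$
This is a controlled field whose only zero is $o$. Outside $B_{2R}(0)$ it points straight towards $o$. Thus $\Delta$ is forward invariant, all forward trajectories are bounded, and the real half-line $(5R,\infty)$ is an orbit.

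{\bf Step 2: attraction.} We use the Poincar\'e--Bendixson theory \cite[Chap.~VII]{H64}. A periodic orbit would surround a zero of $w$, hence $o$, and would meet the orbit $(5R,\infty)$. So there is none, and consequently
\begin{equation}\label{eq:PB}
\mbox{every compact set containing a half-trajectory of $w$ contains $o$.}
\end{equation}
In particular, every forward trajectory enters $\Delta$. The open sets $(\Phi_t^w)^{-1}(\Delta)$ increase with $t$ and cover the plane, which proves (i). Any two times at which a trajectory is in $E$ differ by at most $t_E$. This proves (ii) with $\Lambda=t_E$.

{\bf Step 3: the linear bound.} We first note that an orbit meets a closed segment $\sigma\subset B_{3R}(0)$ transversal to $w$ at most once. Otherwise, the arc between two consecutive crossings and a part of $\sigma$ form a Jordan curve. The closed region that it bounds is forward or backward invariant, so it contains $o$ by \eqref{eq:PB}. This is impossible, since the curve is disjoint from the half-line $[5R,\infty)$.

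Now make the additional assumptions, so that $R=1$. On the convex set $E$, the function $\psi=\log v-\log(5-x)$ is $(L+1)$-Lipschitz, and we may normalize it by $|\operatorname{Im}\psi(0)|\leq\pi$. In Step 1, choose the extension $\psi(x):=(2-|x|)_+\,\psi(x/|x|)$ for $|x|\geq1$. Then $\operatorname{Im}\psi$ is $(2L+2+\pi)$-Lipschitz. Hence the unit field $n:=w/|w|$ is $M$-Lipschitz on $B_3(0)$, with $M:=2L+6$.

Let $\rho:=1/(8M)$ and $y\in E$. On $\overline{B_{4\rho}(y)}$ we have $n\cdot n(y)\geq1/2$. So the diameter $\sigma_y$ of this disc orthogonal to $n(y)$ is transversal to $w$. Let $\gamma$ be an orbit parametrized by arc length. If $\gamma(s)\in B_\rho(y)$, then $\gamma$ stays in $B_{3\rho}(y)$ on $[s-2\rho,s+2\rho]$. On this interval $(\gamma-y)\cdot n(y)$ has derivative at least $1/2$, so it vanishes at some point, where $\gamma$ meets $\sigma_y$. As the orbit meets $\sigma_y$ at most once, its total length in $B_\rho(y)$ is at most $4\rho$.

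The unit disc is covered by at most $9/\rho^2$ such discs $B_\rho(y)$. The length of an orbit in $E$ is therefore at most $36/\rho=288M$. Since $|w|\geq1$ on $E$, the same bound holds for the time spent in $E$.
\end{proof}

\begin{prop}\label{prop:gather}
For every compact set $K$, there is an autonomous controlled field whose flow at time $\Lambda+1$ sends $K$ into $\Delta$.
\end{prop}

\begin{proof}
Let $\beta(x):=\min\{1,\dist(x,E)\}$ and $w_k:=(1+k\beta)w$. This controlled field has the same orbits as $w$. It moves $x$ to $\Phi_{t_K}^w(x)$ in the time
$$\tau_k(x):=\int_0^{t_K}\frac{dt}{1+k\beta(\Phi_t^w(x))}.$$
The functions $\tau_k$ are continuous, and they decrease pointwise to a limit that is at most $\Lambda$. The open sets $\{\tau_k<\Lambda+1\}$ thus increase and cover $K$, so one of them contains $K$. We conclude by the forward invariance of $\Delta$.
\end{proof}

\begin{lemma}\label{lem:middle}
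Let $G=\Phi_1^V$ with $V$ admissible, and let $K\subset\Delta$ be compact with $G(K)\subset\Delta$. For every $\delta>0$, there is a controlled field whose flow at time $\delta$ equals $G$ on $K$.
\end{lemma}

\begin{proof}
Take $o$ as the origin. Let $\Delta'\subset\Delta$ be a closed disc centered at $o$ containing $K\cup G(K)$. Choose $\lambda\in(0,1)$ with $\lambda\Phi_t^V(K)\subset\Delta'$ for all $t\in[0,1]$. Follow successively, each for a unit time, the fields
$$(\log\lambda)x,\qquad\lambda V(x/\lambda,t),\qquad-(\log\lambda)x.$$
A point $x\in K$ moves to $\lambda x$, then to $\lambda G(x)$, then to $G(x)$, and never leaves $\Delta'$. Let $Y$ be this concatenation, rescaled to have duration $\delta$. The field $\chi Y+(1-\chi)v$ has the required property, where $\chi$ is a smooth cutoff supported in $\Delta$ and equal to $1$ on $\Delta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
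The drift $-v$ satisfies the same assumptions as $v$. Take $\Lambda$ valid for both and set $T_*:=2\Lambda+3$. The last assertion of the theorem then follows from Proposition \ref{prop:sink}.

Let $T\geq T_*$, and let $V$ and $K$ be as in item (a). Apply Proposition \ref{prop:gather} to $(v,K)$ and to $(-v,\Phi_1^V(K))$. We obtain autonomous fields $w^+$ and $w^-$, equal on $E$ to $v$ and $-v$ respectively. Their flows $G^+$ and $G^-$ at time $\Lambda+1$ satisfy
$$G^+(K)\subset\Delta,\qquad G^-(\Phi_1^V(K))\subset\Delta.$$
By concatenation and rescaling, $G:=G^-\circ\Phi_1^V\circ(G^+)^{-1}$ is the time-one flow of an admissible field. It sends $G^+(K)$ into $\Delta$.

Follow $w^+$ for the time $\Lambda+1$. Then realize $G$ on $G^+(K)$ by Lemma \ref{lem:middle}, in the time $T-2\Lambda-2$. Finally follow $-w^-$ for the time $\Lambda+1$. All three fields are controlled fields for $v$, and the resulting map on $K$ is $(G^-)^{-1}\circ G\circ G^+=\Phi_1^V$. This proves item (a). Item (b) follows from item (a) and Proposition \ref{prop:Winf}, because $T_*$ does not depend on $V$.
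\end{proof}

\section{Example with a large minimal time}\label{sec:ex}

We now prove Theorem \ref{th3}. Along a trajectory of the drift \eqref{eq:vL}, one has $\ddot x_2=L\cos^2(Lx_1)=L(1-\dot x_2^2)$. So either $\dot x_2\equiv\pm1$, or
$$x_2(t)=x_2(t_0)+L^{-1}\log\cosh\big(L(t-t_0)\big)$$
for some $t_0$. Since $|s|-\log2\leq\log\cosh s\leq|s|$, we obtain two facts about every trajectory of $v$:
\begin{itemize}
\item[(F1)] on any time interval of length $6$, the oscillation of $x_2$ is at least $3-\log2>2.3$;
\item[(F2)] $x_2$ vanishes at most twice.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th3}, item (a)]
The first assertion follows from (F1). For the second, we store the mass as in \cite{DMR17}. For $k>20$, let $\theta_k(x):=\min\{1,k\big||x|-1.1\big|\}$. Then $\theta_kv$ is a controlled field.

Let $x\in D$. By (F1), there is a first time $t^*\leq6$ with $|\Phi_{t^*}^v(x)|=1.1$. Choose $t'<t^*$ such that $\Phi_t^v(x)$ lies in the annulus $A:=\{1.05\leq|x|\leq1.1\}$ for $t\in[t',t^*]$. For large $k$, the trajectory of $\theta_kv$ issued from $x$ agrees with that of $v$ up to time $t'$. Afterwards it stays on the arc between $\Phi_{t'}^v(x)$ and $\Phi_{t^*}^v(x)$. Hence the measures $\nu_k:=\Phi_6^{\theta_kv}\#\mu^0$ satisfy $\nu_k(A)\to1$.

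Apply Proposition \ref{prop:known} in $O:=\{1.02<|x|<5.5\}$, with $\varepsilon=1/k$, to the normalized restriction of $\nu_k$ to $A$ and to $\mu^1$. Let $V_k$ be the resulting field. During the time interval $[6,7]$, use $V_k(\cdot,t-6)+(1-\chi)v$, where $\chi$ is a cutoff supported in $\{1<|x|<6\}$ and equal to $1$ on $O$. The final measures are supported in $\overline{B_7(0)}$ and converge weakly to $\mu^1$. They therefore converge in $W_p$ for all $p<\infty$.
\end{proof}

For item (b), we follow a circle of agents and record the times at which they cross a fixed horizontal segment. In the plane of the variables (agent, time), these crossings contain a simple arc that always turns in the same direction. Such an arc must spiral, and so one agent crosses the segment many times.

\begin{proof}[Proof of Theorem \ref{th3}, item (b)]
We may assume $L>26$. By \eqref{eq:supp}, it suffices to show that $T\geq L/26-1$ whenever a controlled field $w$ satisfies
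\begin{equation}\label{eq:evac}
\Phi_T^w(D)\cap D=\emptyset.
\end{equation}
Mollify $w-v$ in space and time. The corresponding flows converge locally uniformly, so \eqref{eq:evac} persists. We may thus assume that $w$ is smooth, at the price of knowing only that $w=v$ on $\{|x|\leq3/4\}$. Write $\Phi_t=\Phi_t^w$ and set
$$n:=\Big\lfloor\frac{L-\pi}{4\pi}\Big\rfloor,\qquad a:=\frac{(4n+1)\pi}{2L}\leq\frac12,\qquad\Gamma:=[-a,a]\times\{0\}.$$
The drift is transversal to $\Gamma$ except at the $4n+1$ \emph{nodes} $(j\pi/L,0)$, $|j|\leq2n$.

{\bf Step 1: an arc of crossings.} By Sard's theorem, there is $r\in(3/4,1)$ such that $r^2$ is a regular value of $t\mapsto|\Phi_t^{-1}(y)|^2$ whenever $y$ is a node or an endpoint of $\Gamma$. Define
$$H=(H_1,H_2):(\R/2\pi\mathbb{Z})\times[0,T]\to\R^2,\qquad H(s,t):=\Phi_t(re^{is}).$$
If $H(s,t)=y$, then $\partial_sH$ and $\partial_tH$ are the images of $ire^{is}$ and $-\frac{d}{dt}\Phi_t^{-1}(y)$ under the differential of $\Phi_t$. By the choice of $r$, the nodes and the endpoints of $\Gamma$ are therefore regular values of $H$.

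Let $Z:=H^{-1}(\Gamma)$. This compact set avoids $t=0$, and it avoids $t=T$ by \eqref{eq:evac}. Near $Z$ we have $\partial_tH_2=\sin(LH_1)$, which vanishes on $Z$ only over the nodes. So $dH_2\neq0$ on $Z$, and $Z$ is a compact one-dimensional submanifold whose boundary is the preimage of the two endpoints of $\Gamma$.

The loop $H(\cdot,0)$ winds once around $(-a,0)$. The loop $H(\cdot,T)$ has winding number zero around this point, because it is contractible in $\Phi_T(D)$. Hence $(-a,0)$ has an odd number of preimages. Some component of $Z$ is then an arc with one end over $(-a,0)$ and the other over $(a,0)$. Lift it to a simple arc $\gamma\subset\R\times[0,T]$.

{\bf Step 2: the folds.} Call \emph{folds} the points of $\gamma$ lying over nodes. There are finitely many, and at least $4n+1$ by the intermediate value theorem. They cut $\gamma$ into consecutive closed arcs $\gamma_1,\dots,\gamma_N$, with $N\geq4n+2$. In the interior of $\gamma_i$, the derivative $\partial_tH_2$ has a constant nonzero sign, which we call the sign of $\gamma_i$. In particular $\gamma_i$ is the graph $t=f_i(s)$ of a continuous function on a nondegenerate compact interval $J_i$.

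At a fold $(s_0,t_0)$ we have
$$\partial_tH_2=0,\qquad\partial_t^2H_2=L\cos^2(LH_1)=L>0,\qquad\partial_sH_2\neq0.$$
Near the fold, $\gamma$ is thus a curve $s=\sigma(t)$ with $\sigma'(t_0)=0$ and $\sigma''(t_0)\neq0$, along which $\partial_tH_2$ has the sign of $t-t_0$. Since $\gamma$ is simple, it follows that:
\begin{itemize}
\item $J_i$ and $J_{i+1}$ share an endpoint and lie on the same side of it, so one contains the other;
\item $\gamma_i$ and $\gamma_{i+1}$ have opposite signs, and the positive one lies above the negative one on all of $J_i\cap J_{i+1}$.
\end{itemize}

{\bf Step 3: the spiral.} We claim that, for $1<i<N$, the interval $J_i$ is not contained in both $J_{i-1}$ and $J_{i+1}$. Suppose that it is. The arcs $\gamma_{i-1}$ and $\gamma_{i+1}$ have the same sign, so over $J_i$ they lie on the same side of $\gamma_i$. One of them touches $\gamma_i$ at the left end of $J_i$, and the other at the right end. Then $f_{i-1}-f_{i+1}$ vanishes somewhere on $J_i$, which contradicts the simplicity of $\gamma$.

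Consequently $J_{i-1}\supset J_i$ implies $J_i\supset J_{i+1}$, and there is an index $i_0$ with
$$J_1\subset\dots\subset J_{i_0}\supset\dots\supset J_N.$$
One of these two chains has at least $2n+1$ members. Take $s$ in the interior of its smallest member. The corresponding values $f_i(s)$ are distinct. So the trajectory issued from $re^{is}$ is on $\Gamma$ at times $t_1<\dots<t_{2n+1}$ in $[0,T]$.

{\bf Step 4: the time.} By (F2), this trajectory leaves the disc $\{|x|\leq3/4\}$ between $t_j$ and $t_{j+2}$. It has unit speed in that disc, and $\Gamma\subset\{|x|\leq1/2\}$. Hence $t_{j+2}-t_j\geq1/2$, and
$$T\geq\frac n2\geq\frac L{8\pi}-\frac58\geq\frac L{26}-1.\qedhere$$
\end{proof}

\section{Conclusion}

The restriction to $p<\infty$ in the controllability and minimal time theorems of \cite{DMR17} cannot be removed, even when the target is a translate of the initial measure and the control acts everywhere outside one ball. Under the global geometrical condition, evacuating that ball can be impossible in every dimension $d\geq3$. In the plane it is always possible, and for unit-speed drifts on the unit disc the worst-case time is linear in the Lipschitz constant.

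We have not characterized the drifts that allow evacuation in dimension $d\geq3$. In particular, we do not know whether the absence of a core is sufficient. We also leave open the extension of Theorem \ref{th2} to control sets with unbounded complement.

\end{document}
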